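# The Price of Small Workers: A Memory–Traffic–Sample Lower Bound for Learning a Fully Connected Layer from Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model fits on no single worker, a cluster can exchange activations, or it can let each worker train a small piece in isolation, as independent subnet training (IST) does. The second choice saves bandwidth but consumes more data. We ask whether a better algorithm could avoid this loss.

We study the regression task defined by one fully connected layer: learn a $d\times d$ matrix $W$, with $P=d^2$ parameters, from examples $(u,v,u^\top Wv)$ with Gaussian inputs. Each example is seen once. The label noise and the target relative error $\varepsilon$ may be polynomially small, and the number of workers may be polynomially large. We prove the following for some $L=\operatorname{polylog}d$. If each worker stores $s$ bits, where $d\le s\le P/L$, and the total traffic is at most $P\min\{d,1/\varepsilon\}/L$ bits, then **every** protocol needs at least $P^2/(Ls\varepsilon)$ examples. The update rules are arbitrary and the server is unrestricted.

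IST uses $O(P^2\log d/(s\varepsilon^2))$ examples and $O(P\log d)$ bits of traffic. In this regime, its dependence on model size and worker memory is therefore optimal up to logarithms, and no protocol converges linearly. Apart from logarithms, a factor $1/\varepsilon$ remains between the two bounds.

## 1 Introduction

Yuan et al. [1] consider training when distribution is mandatory: the data are scattered, the links are slow, and the model may be too large for any one device. They argue that both standard approaches break down there. Data parallel training needs the whole model on every worker. Model parallel training moves activations across the network for every example.

Their alternative, IST, partitions the neurons and trains the resulting narrow subnets separately. Memory and traffic both drop. The question left to experiment in [1] is statistical efficiency: how much does a worker learn from an example when it holds only a fragment of the model?

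There are two reasons to expect a loss. An example improves only the weights held by the worker that sees it. Moreover, the worker cannot compute what the missing weights contribute to the label, so that contribution acts as noise even when the labels are clean. Neither reason is a proof of impossibility. A worker could buffer informative examples, maintain a sketch, or receive a compressed summary of the model.

**A lower bound for all protocols.** For a single layer with Gaussian inputs and one pass over the data, we show that no such device removes the loss. Up to logarithmic factors, a cluster must pay in one of three ways:

- A worker stores as many bits as the layer has parameters.
- The network carries $P\min\{d,1/\varepsilon\}$ bits. For $\varepsilon\le 1/d$, this is the cost of sending the activations of an entire training set.
- The number of examples grows from about $P$ to at least $P\cdot(P/s)\cdot(1/\varepsilon)$.

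These alternatives correspond to data parallel training, model parallel training and IST.

**Contributions.** All results concern the model of Section 2.1.

- We prove this trade-off for arbitrary interactive protocols, with no computational assumption (Theorem 1). The memory threshold is tight up to logarithms. So is the traffic threshold when $\varepsilon\le1/d$.
- We show that IST comes within a factor $\operatorname{polylog}(d)/\varepsilon$ of the sample bound (Corollary 1). Among methods that see each example only through a subnet of width between $\sqrt d$ and $d/2$, its mean squared error rate is optimal up to a constant (Proposition 2).
- We prove a structure theorem for memory-bounded training (Theorem 2). After about $s/d$ examples are set aside, a worker's behavior is described by polynomials in $W$ whose degree grows by only about $s$ for every $P$ examples.

## 2 Learning a Layer on Small Workers

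### 2.1 Methodology

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The standard Gaussian measure on $\mathbb R^{d\times d}$ is $\gamma$, and $P=d^2$. We fix $a\ge1$ and let $d\to\infty$. Constants in $O(\cdot)$ may depend on $a$, and $c$ denotes positive absolute constants.

**The task.** The unknown layer is $W\sim\gamma$. Given $W$, examples $(x,y)$ are independent, with
$$x=(u,v),\qquad \phi=uv^\top,\qquad y=\langle W,\phi\rangle+\sigma\zeta .$$
Here $u,v\sim N(0,I/d)$ and $\zeta\sim N(0,1)$ are independent. An estimate $\widehat W$ *succeeds* if $|\widehat W-W|^2\le\varepsilon^2P$. Equivalently, its excess squared prediction error is at most $\varepsilon^2$.

**Protocols.** There are $n$ workers and a server. Each worker has its own stream of examples and an $s$-bit state. The server repeatedly chooses a worker and one of three operations:

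1. The worker reads its next example and updates its state.
2. The server sends one bit, and the worker updates its state.
3. The worker sends one bit and updates its state.

A worker's rules may be arbitrary measurable randomized maps. They may depend on its identity and on the number of examples it has read. The server has unlimited memory and computation, chooses operations adaptively, and finally outputs $\widehat W$. Shared randomness is free. The *traffic* $C$ and the *sample size* $T$ are worst-case bounds on the total numbers of bits sent and examples read.

**Assumption 1.** $n\le d^a$, $\ d^{-a}\le\sigma\le1$, and $d^{-a}\le\varepsilon\le1/10$.

### 2.2 Additional Considerations

**Relation to networks.** The gradient of a scalar network output with respect to a fully connected layer is $uv^\top$, where $v$ is the incoming activation and $u$ is the backpropagated signal. Our task is thus the linearized problem for one layer, with these vectors idealized as independent Gaussians.

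The target is also exactly a network with $2d$ quadratic hidden neurons, since
$$4u^\top Wv=\sum_i\big[(u_i+(Wv)_i)^2-(u_i-(Wv)_i)^2\big].$$
Using a different architecture does not help, because the server can project any predictor onto the bilinear ones.

**Clean labels.** Theorem 1 also covers noiseless labels rounded to $O(\log d)$ bits. For a sufficiently small inverse polynomial $\sigma$, adding the noise changes none of the rounded labels, with probability $1-o(1)$.

### 2.3 Analysis

We first record the costs of three natural protocols. In the third, a subnet of width $k$ consists of $k$ coordinates of $u$, $k$ coordinates of $v$, and the weights between them.

**Proposition 1.** *Under Assumption 1, with $\sigma\le\varepsilon/10$, each protocol below succeeds with probability at least $2/3$.*

| Protocol | Memory $s$ | Traffic $C$ | Examples $T$ |
|---|---|---|---|
| Whole layer on a worker | $O(P\log d)$ | $O(P\log d)$ | $O(P\log\frac1\varepsilon)$ |
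| Activations sent to the server | $O(d\log d)$ | $O(Pd\log^2d)$ | $O(P\log\frac1\varepsilon)$ |
| IST with width $k\le d$ | $O(k^2\log d)$ | $O(P\log d)$ | $O(P^2/(k^2\varepsilon^2))$ |

Each row is expensive in one column. Our main result shows that one of the three costs must be large.

**Theorem 1.** *There is $a'=a'(a)$ such that the following holds with $L=(\log d)^{a'}$. Under Assumption 1, every protocol with*
$$d\le s\le\frac PL,\qquad C\le\frac{P\min\{d,1/\varepsilon\}}{L},\qquad T\le\frac{P^2}{Ls\varepsilon}$$
*succeeds with probability $o(1)$.*

We may take $a'\ge2$. Choosing $k^2$ of order $s/\log d$ in Proposition 1 then gives the following.

**Corollary 1.** *Under Assumption 1, let $d\le s\le P/L$ and $10\sigma\le\varepsilon\le L^{-2}$. Among protocols with memory $s$ and traffic at most $P\min\{d,1/\varepsilon\}/L$, the least sample size $T^\star$ that gives success probability $2/3$ satisfies*
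$$\frac{P^2}{Ls\varepsilon}\le T^\star\le O\!\left(\frac{P^2\log d}{s\varepsilon^2}\right).$$
*IST attains the upper bound. It is therefore optimal up to polylogarithmic factors whenever $1/\varepsilon$ is polylogarithmic.*

We do not know which power of $\varepsilon$ is correct for general protocols. A better schedule of subnets cannot improve it.

**Proposition 2.** *Let $\sqrt d\le k\le d/2$, $\sigma>0$ and $\varepsilon\le1/2$. Suppose that a learner observes only $(u_I,v_J,y)$ from each example, where $I$ and $J$ are sets of size $k$ chosen from past observations. If $\mathbb E|\widehat W-W|^2\le\varepsilon^2P$, then $T\ge cP^2/(k^2\varepsilon^2)$.*

The two propositions use standard arguments and are proved in Appendix A.

**Proof strategy.** The difficulty in Theorem 1 is that each label is an almost exact measurement. A worker can store about $s/d$ examples and test them against later data, so we cannot simply treat the labels as noisy.

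We expand the labels in Fourier integrals and bound the number of examples that can contribute a high frequency at once. The proof alternates between two statements. If a stretch of training depends smoothly on $W$, few examples can contribute high frequencies. If few examples do so, a longer stretch depends smoothly on $W$ once they are set aside. Inclusion–exclusion keeps the coefficients bounded between these steps.

Transcript probabilities are then controlled by polynomials of degree about $C+sT/P$. A dimension count shows that locating $W$ requires degree about $P/\varepsilon$. Appendices B–D give the full proof.

## 3 Related Work

The existing theory of IST analyzes particular algorithms. Yuan et al. [1] prove convergence to a neighborhood of a stationary point for a compressed-iterate model. Liao and Kyrillidis [2] treat shallow ReLU networks in the lazy regime. Shulgin and Richtárik [3] identify an irreducible bias on quadratic objectives. These results do not limit what other protocols can do.

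There are general lower bounds for estimation with limited communication or memory [4, 5, 6]. For regression they scale with the noise variance, so they give little when labels are almost exact. Classical bounds on data movement [7] apply to a prescribed computation graph.

Raz [8] introduced branching program lower bounds for learning, and [9, 10] extended them to problems that include polynomials over finite fields. Those problems need exponentially many examples at small memory. Ours is solved by IST with polynomially many.

The closest work concerns nearly noiseless Gaussian regression in dimension $P$. Sharan, Sidford and Valiant [11] prove that $P^2/4$ bits of memory force $\Omega(P\log\log(1/\varepsilon))$ examples for small $\varepsilon$. A recent preprint [12] obtains $\Omega(P\log(1/\varepsilon))$ for exact measurements and $O(P^2)$ bits. These bounds allow the learner to hold the model and are compatible with linear convergence. In our setting the system as a whole has unlimited memory, but the machines that see data cannot hold the model.

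Two parts of our proof have precedents elsewhere. The induction on program length is similar in spirit to Fourier growth arguments for branching programs [13]. The final dimension count resembles the bound of Farhi et al. [14] on identifying an oracle with quantum queries.

## 4 Conclusion

For one-pass learning of a Gaussian layer under the traffic limit of Theorem 1, small workers must lose a factor of about $P/s$ in data efficiency, and they must give up linear convergence. Both effects appear in IST, and neither can be removed by changing the algorithm.

The main open question is whether $1/\varepsilon$ in Theorem 1 can be replaced by $1/\varepsilon^2$. Our proof also does not cover repeated passes over stored data, and its logarithmic factors are not optimized.

## Appendix A. Costs of the Basic Protocols

**Proof of Proposition 1.** Run SGD from zero with update $\widehat W\leftarrow\widehat W+\frac12(y-\langle\widehat W,\phi\rangle)\phi$, and write $e=\widehat W-W$. For fixed $e$,
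$$\mathbb E\langle e,\phi\rangle^2=|e|^2/P,\qquad \mathbb E\langle e,\phi\rangle^2|\phi|^2=(1+2/d)^2|e|^2/P.$$
Hence $\mathbb E|e_{t+1}|^2\le(1-\frac1{2P})\mathbb E|e_t|^2+\sigma^2/4$. After $O(P\log(1/\varepsilon))$ steps, the mean squared error is at most $\varepsilon^2P/100$. Running this iteration on a worker gives the first row. Running it on the server gives the second.

For IST, split the coordinates of $u$, and those of $v$, into $\lceil d/k\rceil$ groups of size at most $k$. Cyclic pairings of the groups give rounds of disjoint subnets that cover every block once. We do not rescale the subnets.

On a block $B$ we have $y=\langle W_B,\phi_B\rangle+r$, where $\mathbb E[r\phi_B\mid W]=0$. Gaussian moment bounds give
$$\mathbb E r^2|\phi_B|^2=O(k^2/P),\qquad \mathbb E\langle e,\phi_B\rangle^2|\phi_B|^2=O(k^2|e|^2/P^2).$$
Use local step sizes $2P/(t+t_0)$, with $t_0$ a large multiple of $k^2$. Then
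$$\mathbb E|e_{t+1}|^2\le\Big(1-\frac2{t+t_0}\Big)\mathbb E|e_t|^2+O\Big(\frac{Pk^2}{(t+t_0)^2}\Big),$$
so $\mathbb E|e_t|^2=O(Pk^2/(t+t_0))$. Thus $O(P/\varepsilon^2)$ steps on each of the $O(P/k^2)$ blocks suffice.

All these linear recursions are nonexpansive in mean square and have polynomial length. Therefore $O(\log d)$ bits per number make rounding and overflow negligible. Markov's inequality finishes the proof. ∎

**Proof of Proposition 2.** We bound the trace of the Fisher information of one observation. Revealing all of $v$ can only increase it. Given $(u_I,v)$, the label is Gaussian with variance $V=\sigma^2+|(Wv)_{I^c}|^2/d$. Entries in $I\times J$ then contribute $|u_I|^2|v_J|^2/V$, and rows outside $I$ contribute at most $2|v|^2/(dV)$.

Under the prior, $g=Wv/|v|$ is standard Gaussian. We have $V\ge|v|^2Y$, where $Y=\min_{|I|=k}|g_{I^c}|^2/d$. A union bound gives $\Pr(Y\le t)\le(32et)^{d/4}$, so $\mathbb EY^{-2}=O(1)$.

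By Cauchy–Schwarz, the two expected contributions are $O(k^2/P)$ and $O(1/d)$, even for adaptive $I,J$. Revealing $u$ instead bounds the contribution of columns outside $J$ by $O(1/d)$. The chain rule and the van Trees inequality [15] give
$$\mathbb E|\widehat W-W|^2\ge\frac{P^2}{P+O(Tk^2/P)},$$
which proves the claim. ∎

## Appendix B. The Structure of Memory-Bounded Training

Set $\lambda=\lceil\log d\rceil$, $\kappa=\lfloor P/\lambda^4\rfloor$ and $Q=d^{3a+6}$. For matrices indexed by memory states, $\|\cdot\|$ is the maximum absolute row sum. Functions of $W$ are averaged under $\gamma$.

**Programs.** A tuple of examples is *regular* if all its labels satisfy $|y_t|\le d$ and
$$\tfrac12|w|^2\le\Big|\sum_tw_t\phi_t\Big|^2\le2|w|^2\quad\text{for all real vectors }w.$$
A *batch* has at most $\kappa$ slots for examples. It maps the examples in these slots, measurably, to a substochastic $2^s\times2^s$ matrix, which is zero if the tuple is not regular.

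A *program* is a sequence of batches with at most $d^{a+4}$ slots in total. Its matrix $K(W)$ is the ordered product of the expected batch matrices, given $W$. *Freezing* some slots at fixed examples produces another program with the same number of batches.

**Frequencies.** Let $\nu$ be the following measure on triples $(x,y,\xi)$: the law of $x$, times Lebesgue measure on $[-d,d]$, times $e^{-\sigma^2\xi^2/2}d\xi/2\pi$. Its mass is at most $d/\sigma$.

For a set $A$ of slots and $\omega=(x_t,y_t,\xi_t)_{t\in A}$, let $K^\omega$ be the matrix of the program frozen at these examples. Put
$$\Xi_\omega=\sum_{t\in A}\xi_t\phi_t,\qquad \chi_\omega(W)=\exp\Big(i\langle\Xi_\omega,W\rangle-i\sum_{t\in A}\xi_ty_t\Big).$$
For a Borel set $E\subseteq\mathbb R^A$, define
$$K[A,E]=\int_{\xi\in E}\chi_\omega K^\omega\,d\nu^A(\omega).$$
Fourier inversion of the noise density gives $K[A,\mathbb R^A]=K$. More generally, adding slots to $A$ without restricting their frequencies changes nothing.

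With $H_R=\{\xi:|\xi|>R\}$, let
$$Z_{m,R}=\sum_{|A|<m}(-1)^{|A|}K[A,H_R^A].$$
This is a truncated inclusion–exclusion formula for the part of $K$ with no high frequency. It is real, and $\|Z_{m,R}(W)\|\le Q^m$ for every $W$.

**Smoothness.** Let $\Omega=\{W+iV:|W|\le20d,\ \|V\|_{\rm op}\le6\sqrt d\}$. A scalar or matrix function $f$ is *$(D,\delta)$-smooth* if there is an entire function $g$ with
$$\|g\|\le e^D\text{ on }\Omega,\qquad \gamma(\|f-g\|>\delta)\le\delta.$$
Write $\delta_m=e^{-md/\lambda^2}$.

**Theorem 2.** *Let $d^{-a}\le\sigma\le1$ and $d\le s\le P/\lambda^{a''}$, where $a''$ is large enough in terms of $a$. Set $m=\lambda^5\lceil s/d\rceil$. For every program with $1\le N\le d^{a+4}$ batches, there is $R$ with the following properties, where $Z^\omega$ denotes $Z_{m,R}$ for the frozen program.*

1. $\displaystyle\mathbb E\Big\|K-\sum_{|B|<m}\int_{\xi\in H_R^B}\chi_\omega Z^\omega\,d\nu^B\Big\|\le Q^{O(m)}\delta_m$.
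2. *Every $Z^\omega$ is $(D,\delta_m)$-smooth, where $md\le D\le\lambda^{O(1)}sN$.*

## Appendix C. Proof of the Structure Theorem

Let $\mathsf H(N,m,R,D)$ be the statement that every program with at most $N$ batches satisfies:

- **(a)** $\mathbb E\|K[A,E]\|\le\delta_m$ whenever $|A|=m$ and $E\subseteq H_R^A$.
- **(b)** $Z_{m,R}$ is $(D,\delta_m)$-smooth.

We prove this for one batch and then increase $N$.

### C.1 Three tools

Consider a program divided into $b$ consecutive blocks, each with at most $N$ batches. A set of slots is *sparse* if it has fewer than $m$ elements in each block. Let $Z_j^\omega$ be $Z_{m,R}$ for block $j$ after freezing. For $R\le R'\le\infty$, put $E=\{R<|\xi|\le R'\}$ and
$$\mathcal S_{R'}=\sum_{B\text{ sparse}}\int_{\xi\in E^B}\chi_\omega Z_1^\omega\cdots Z_b^\omega\,d\nu^B.$$

**Lemma 1.** *If (a) holds for all programs with at most $N$ batches, then*
$$\mathbb E\Big\|\mathcal S_{R'}-\sum_{A\text{ sparse}}(-1)^{|A|}K[A,H_{R'}^A]\Big\|\le Q^{O(bm)}\delta_m.$$
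*For $R'=\infty$, the sum over $A$ equals $K$.*

*Proof.* Expanding the $Z_j^\omega$ writes $\mathcal S_{R'}$ as the sum of $(-1)^{|A|}K[B\cup A,E^B\times H_R^A]$ over disjoint sparse sets $A,B$. In each slot of $A$, split $H_R$ into $E$ and $H_{R'}$. This gives $Q^{O(bm)}$ terms of the form
$$\pm K[A_1\cup A_2,\ E^{A_1}\times H_{R'}^{A_2}].$$
If $A_1\cup A_2$ is sparse, every $B\subseteq A_1$ contributes, with sign $(-1)^{|A_1\setminus B|+|A_2|}$. These contributions cancel unless $A_1=\emptyset$.

Otherwise some block contains $m$ slots of $A_1\cup A_2$. The term factors over blocks. Freeze the other slots of $A_1\cup A_2$ and apply (a) to that block. The expected norm is at most $Q^{2bm}\delta_m$. ∎

Let $\|\Xi\|_{(r)}$ be the sum of the $r$ largest singular values of $\Xi$. It equals the maximum of $\langle\Xi,U\rangle$ over partial isometries $U$ of rank $r$.

**Lemma 2.** *Let $1\le r\le d$ and $D\ge rd$. Let $f$ be a scalar $(D,\delta)$-smooth function with $|f|\le1$. If $\|\Xi\|_{(r)}\ge70D/\sqrt d$, then*
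$$\big|\mathbb Ef(W)e^{i\langle\Xi,W\rangle}\big|\le3e^{-2rd}+30De^{8rd}\delta.$$

*Proof.* Choose a maximizing $U$. Put $V=U/\sqrt r$, $\rho=\sqrt{rd}$ and $\alpha=\langle\Xi,V\rangle$. Write $W=W_\perp+tV$, with $t$ standard normal. The event $|W_\perp|>4d$ has probability at most $e^{-2rd}$, so fix $W_\perp$ outside it.

Let $g$ be the approximant of $f$, and set
$$F(t)=f(W_\perp+tV)e^{-t^2/2},\qquad G(z)=g(W_\perp+zV)e^{-z^2/2}.$$
If $|\operatorname{Re}z|\le10\rho$ and $|\operatorname{Im}z|\le6\rho$, then $W_\perp+zV\in\Omega$, and so $|G(z)|\le e^{19D}$.

Take $h=\pi/\alpha$ and $M=\lceil20D\rceil$, so that $Mh\le\rho$. Define $\nabla F(t)=(F(t)-F(t+h))/2$. Since $e^{i\alpha h}=-1$,
$$\int F(t)e^{i\alpha t}dt=\int\nabla^MF(t)\,e^{i\alpha t}dt.$$
For $|t|\le3\rho$, Cauchy's estimate gives
$$|\nabla^MG(t)|\le(h/2)^MM!\,(6\rho)^{-M}e^{19D}\le12^{-M}e^{19D}\le e^{-30D}.$$
Thus $|\nabla^MF(t)|\le e^{-30D}+\delta$, unless $|f-g|>\delta$ at one of the points $t+jh$ with $0\le j\le M$. These points lie in $[-4\rho,4\rho]$. Averaged over $W_\perp$, the exceptional $t$ therefore have Lebesgue measure at most $(M+1)\sqrt{2\pi}\,e^{8\rho^2}\delta$. On them we use $|\nabla^MF|\le1$.

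For $|t|>3\rho$ we have $|\nabla^MF(t)|\le e^{-(|t|-\rho)^2/2}$. Integrating these bounds and dividing by $\sqrt{2\pi}$ proves the lemma. ∎

**Lemma 3.** *Let $r\le d/2$, and fix numbers $\xi_1,\dots,\xi_r$ of modulus at least $R$. For every matrix $\Xi_0$,*
$$\Pr_x\Big(\Big\|\sum_{t\le r}\xi_t\phi_t-\Xi_0\Big\|_{(r)}<\frac{rR}8\Big)\le e^{-crd}.$$

*Proof.* Given the $v_t$, the sum is a centered Gaussian. By Anderson's inequality, translating a symmetric convex set cannot increase its probability, so we may take $\Xi_0=0$.

Apply Gram–Schmidt to the $u_t$ in increasing order and to the $v_t$ in decreasing order, obtaining $\tilde u_t$ and $\tilde v_t$. Then $\langle\tilde u_t,u_j\rangle\langle\tilde v_t,v_j\rangle=0$ for $j\ne t$. Testing against $\sum_t\operatorname{sign}(\xi_t)\tilde u_t\tilde v_t^\top$ bounds the norm below by
$$R\sum_t\langle\tilde u_t,u_t\rangle\langle\tilde v_t,v_t\rangle.$$
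The squares of these $2r$ factors are independent. Each is $1/d$ times a chi-squared variable with at least $d/2$ degrees of freedom. So each product is at least $1/4$, except with probability $2e^{-cd}$. More than half the products fail with probability at most $2^r(2e^{-cd})^{r/2}$. ∎

### C.2 One batch

**Lemma 4.** *Consider a single batch and $m\le d/2$. If $\sum_{t\in A}\min(\xi_t^2,d)\ge md$ on $E$, then every entry of $K[A,E]$ has $L^2(\gamma)$ norm at most $Q^{|A|}e^{-cmd}$.*

*Proof.* By Jensen's inequality, we may fix the inputs outside $A$. Let $\Pi$ project onto the orthogonal complement of their features. The matrix $K^\omega(W)$ does not depend on $\Pi W$. Integrating over $\Pi W$ bounds the squared norm of an entry by
$$\iint_{\xi,\xi'\in E}e^{-|\Pi(\Xi_\omega-\Xi_{\omega'})|^2/2}\,d\nu^A(\omega)\,d\nu^A(\omega').$$
Write the integrand as $\mathbb E_Ge^{i\langle\Xi_\omega-\Xi_{\omega'},G\rangle}$, where $G=\Pi G_0$ and $G_0\sim\gamma$. Averaging over the inputs in $\omega$ bounds it by
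$$\mathbb E_G\prod_{t\in A}\det(I+\xi_t^2G^\top G/d^2)^{-1/2}\le\mathbb E_Ge^{-m\psi(G)/2},$$
where $\psi(G)=\log\det(I+G^\top G/d)$. Here we used $\log(1+wz)\ge\min(w,1)\log(1+z)$ for $w,z\ge0$.

The function $\psi$ is 1-Lipschitz, because $z\mapsto\log(1+z^2/d)$ is $d^{-1/2}$-Lipschitz. If $z_j$ are the eigenvalues of $G_0^\top G_0/d$, Cauchy–Schwarz gives
$$\mathbb E\psi(G_0)\ge\mathbb E\sum_j\frac{z_j}{1+z_j}\ge\frac{(\mathbb E\sum z_j)^2}{\mathbb E\sum(z_j+z_j^2)}=\frac{d^2}{3d+1}.$$
Hence $\mathbb E\psi(G)\ge d/4-\sqrt\kappa\ge d/5$. Gaussian concentration gives $\mathbb Ee^{-m\psi(G)/2}\le e^{-md/20}+e^{-d^2/200}$. ∎

**Lemma 5.** *Let $\Pi'$ be an orthogonal projection on $\mathbb R^{d\times d}$ of rank at most $\kappa$, and draw at most $\kappa$ inputs. For every $k\ge1$, with probability at least $1-2e^{-k/16}$ there is a set $S$ with $|S|\le k$ such that*
$$\Big|\Pi'\sum_{t\notin S}w_t\phi_t\Big|\le|w|/6\quad\text{for all }w.$$

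*Proof.* Independent positive semidefinite $P\times P$ matrices satisfy [16]
$$\mathbb E\Big\|\sum Y_t\Big\|_{\rm op}\le2\Big\|\sum\mathbb EY_t\Big\|_{\rm op}+O(\log P)\,\mathbb E\max_t\|Y_t\|_{\rm op}.$$
Take $Y_t=(\Pi'\phi_t)\otimes(\Pi'\phi_t)$, whose mean is $\Pi'/P$. Its norm is a Gaussian polynomial of degree four with mean at most $\kappa/P$. By hypercontractivity, the right side is $O(\lambda^3\kappa/P)=o(1)$. So the set $\mathcal A$ of input tuples with $|\Pi'\sum_tw_t\phi_t|\le|w|/12$ for all $w$ has probability at least $1/2$.

Talagrand's convex distance inequality [17] now gives the following. With probability at least $1-2e^{-k/16}$ over $x$, there is a random $x^*\in\mathcal A$ such that the numbers $p_t=\Pr(x_t^*\ne x_t)$ satisfy $\sum p_t^2\le k/4$. Let $S=\{t:p_t>1/2\}$, so that $|S|\le k$. Then
$$\sum_{t\notin S}w_t\phi_t=\mathbb E_{x^*}\sum_{t\notin S}\frac{w_t\mathbf 1\{x_t^*=x_t\}}{1-p_t}\,\phi(x_t^*).$$
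The coefficient vector on the right has norm at most $2|w|$. ∎

Let $\mathcal J_j$ be the projection of $L^2(\gamma)$ onto the Hermite polynomials of total degree $j$.

**Lemma 6.** *Suppose that $F$ depends only on $\Pi W$ and $F'$ only on $\Pi'W$, where the orthogonal projections satisfy $\|\Pi'\Pi\|_{\rm op}\le1/4$. Then*
$$\big|\langle\mathcal J_j(e^{i\langle\Xi,\cdot\rangle}F),F'\rangle\big|\le2^{1-j}e^{16|\Xi|^2}\|F\|_2\|F'\|_2.$$

*Proof.* Absorbing $e^{i\langle\Pi\Xi,W\rangle}$ into $F$, we may assume $\Pi\Xi=0$. The two factors then depend on independent coordinates, so their Hermite degrees add. The degree-$l$ part of the exponential has norm at most $|\Xi|^l/\sqrt{l!}$.

A function of Hermite degree $j$ corresponds to a symmetric tensor, and its norm is $\sqrt{j!}$ times the tensor norm. Conditioning on $\Pi'W$ applies $(\Pi')^{\otimes j}$ to that tensor. The inner product, divided by $\|F\|_2\|F'\|_2$, is therefore at most
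$$\sum_{l\le j}\binom jl^{1/2}4^{-(j-l)}\frac{|\Xi|^l}{\sqrt{l!}}\le2^{-3j/2}\sum_{l\ge0}\frac{(4|\Xi|)^l}{\sqrt{l!}}.$$
By Cauchy–Schwarz, the last sum is at most $\sqrt2\,e^{16|\Xi|^2}$. ∎

**Lemma 7.** *If $\lambda^5s/d\le m\le d/2$, then $\mathsf H(1,m,\sqrt d,\lambda^2md)$ holds.*

*Proof.* Part (a) follows from Lemma 4 by summing over the $4^s$ entries.

For (b), let $f$ be an entry of $Z_{m,\sqrt d}$. Holding all inputs $x$ fixed in its definition gives $f=\mathbb E_xf_x$. Here $|f_x|\le Q^m$, and $f_x$ depends only on the numbers $\langle W,\phi_t\rangle$. With $\mathcal J=\sum_{j>100md}\mathcal J_j$,
$$\|\mathcal Jf\|_2^2=\mathbb E_{x'}\langle\mathcal Jf,f_{x'}\rangle.$$
Fix $x'$, let $\Pi'$ project onto the span of its features, and put $k=\lfloor md/\lambda^{3/2}\rfloor$. Let $S(x)$ be the first set that satisfies Lemma 5. Inputs with no such set contribute at most $2Q^{2m}e^{-k/16}$ to the inner product.

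Fix one of the at most $Q^k$ possible sets $S$, and multiply the batch by $\mathbf 1\{S(x)=S\}$. It remains a batch. Expand the slots of $S$ in frequencies, and split the integral into three cases.

*Some frequency in $S$ exceeds $\sqrt d$ in modulus.* Split further according to the first such slot $t$. In the sum defining $Z$, the terms $A$ and $A\cup\{t\}$ cancel. Only terms with $|A|=m-1$ and $t\notin A$ remain. Each has $m$ frequencies above $\sqrt d$, so Lemma 4 applies to the set $S\cup A$.

*None exceeds $\sqrt d$, but $\sum_{t\in S}\xi_t^2\ge md$.* Lemma 4 again applies to every term.

*None exceeds $\sqrt d$, and $\sum_{t\in S}\xi_t^2<md$.* This part is an integral, of total mass at most $Q^k$, of functions $e^{i\langle\Xi,W\rangle}F(W)$. Here $\Xi=\sum_{t\in S}\xi_t\phi_t$ and $|F|\le Q^m$. Moreover, $F$ depends only on the projection $\Pi W$ onto the span of the features outside $S$. Only regular tuples contribute, so $|\Xi|^2\le2md$ and $\|\Pi'\Pi\|_{\rm op}\le\sqrt2/6<1/4$. Lemma 6, summed over $j>100md$, gives a factor at most $2e^{-30md}$.

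Altogether,
$$\|\mathcal Jf\|_2^2\le2Q^{2m}e^{-k/16}+Q^{O(k+m)}e^{-cmd}\le\delta_m^{10}.$$
The polynomial $f-\mathcal Jf$ has degree at most $100md$ and $L^2$ norm at most $Q^m$. Expanding it in Hermite monomials bounds it by $d^{O(md)}$ on $\Omega$. Summing over entries and applying Markov's inequality proves (b). ∎

### C.3 Longer programs

**Lemma 8.** *Let $m=\lambda^3m'\le d/2$, where $m'\ge\lambda^5s/d$, and let $b\le\sqrt d$ be a power of two. Suppose that $md\le D\le d^{O(1)}$ and*
$$R\le\theta:=\frac{1200D}{m'\sqrt d}.$$
*Then $\mathsf H(N,m,R,D)$ implies $\mathsf H(bN,m',b\theta,\lambda^4bD)$.*

*Proof.* Write $\delta'=\delta_{m'}$, and note that $\delta_m=e^{-\lambda m'd}$. Let $\Gamma$ denote any factor $e^{O(s+bm\lambda)}$. Every such factor is $(\delta')^{-o(1)}$. Divide the program into $b$ blocks of at most $N$ batches.

**Claim.** Take $2^j\le b$ consecutive blocks and a set $B$ of at most $2bm$ of their slots. Suppose that $m'$ specified coordinates exceed $2^j\theta$ in modulus throughout $E\subseteq\mathbb R^B$. If $f_\omega$ is the product of the matrices $Z_l^\omega$ over these blocks, then
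$$\mathbb E\Big\|\int_{\xi\in E}\chi_\omega f_\omega\,d\nu^B\Big\|\le(\delta')^4.$$

To prove the claim, expand the squared $L^2$ norm of an entry as a double integral over $\omega,\omega'$. The product of the corresponding entries of $f_\omega$ and $f_{\omega'}$, divided by $Q^{2bm}$, is bounded by one. By (b), it is $(2^{j+1}D,\Gamma\delta_m)$-smooth.

Fix everything except the inputs in the $m'$ specified slots of $\omega$. By Lemma 3, outside an event of probability $e^{-cm'd}$,
$$\|\Xi_\omega-\Xi_{\omega'}\|_{(m')}\ge m'2^j\theta/8\ge70\cdot2^{j+1}D/\sqrt d.$$
Lemma 2 now bounds the squared norm by $\Gamma(e^{-cm'd}+e^{8m'd}\delta_m)$. Taking square roots and summing over entries proves the claim.

*Part (a).* Let $|A|=m'$ and $E\subseteq H_{b\theta}^A$. Apply Lemma 1, with $R'=\infty$, to each frozen program in the integral defining $K[A,E]$. The claim applies to every resulting term, with $2^j=b$. Hence
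$$\mathbb E\|K[A,E]\|\le\Gamma(\delta')^4\le\delta'.\tag{1}$$

*Part (b).* Apply Lemma 1 with $R'=b\theta$. Its terms with $|A|\ge m'$ are bounded by (1), after freezing the surplus slots. Therefore
$$\mathbb E\|Z_{m',b\theta}-\mathcal S_{b\theta}\|\le\Gamma(\delta')^4.$$
Split the range of each $|\xi_t|$ in $\mathcal S_{b\theta}$ at $\theta,2\theta,\dots,b\theta$. This produces at most $\Gamma$ terms, each of which factors over blocks.

For each $j$, group the blocks into $b/2^j$ consecutive stretches of length $2^j$. Discard a term if, for some $j$, one such stretch has at least $m'$ frequencies above $2^j\theta$. By the claim, the total expected norm discarded is at most $\Gamma(\delta')^4$. In every remaining term,
$$\sum_t|\xi_t|\le bm\theta+\sum_{0\le j<\log_2b}\frac{m'b}{2^j}\,2^{j+1}\theta\le2bm\theta.$$
The integrand vanishes unless each frozen feature satisfies $|\phi_t|\le\sqrt2$. In that case $|\langle\phi_t,V\rangle|\le\sqrt2\|V\|_{\rm op}$, so $|\chi_\omega|\le e^{O(\lambda^3bD)}$ on $\Omega$.

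The exceptional set in (b) depends on $\omega$, so we first make the integral finite by Maurey's sampling argument. The remaining integral has mass at most $\Gamma$, and its integrand has norm at most $\Gamma$ for real $W$. Sample $M=\lceil(\delta')^{-6}\rceil$ values of $\omega$ from the normalized measure. By the variance bound, some sample approximates the integral with expected error at most $\Gamma(\delta')^3$.

In this finite sum, replace each $Z_l^\omega$ by its entire approximant. Outside a set of measure $Mb\delta_m\le(\delta')^2$, the sum changes by at most $\Gamma\delta_m$. The resulting entire function has norm at most $\Gamma e^{bD+O(\lambda^3bD)}\le e^{\lambda^4bD}$ on $\Omega$. Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** Let $h=\lceil2a\rceil+9$, and let $b$ be the least power of two with $b^h\ge N$. Then $b\le\sqrt d$ and $b^h\le2^hN$. Set $m_i=\lambda^{3(h-i)}m$. If $a''\ge3h+6$, then $m_0\le d/2$.

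Start from Lemma 7 with $m_0$, and apply Lemma 8 $h$ times. At level $i$ we have $D_i=(\lambda^4b)^i\lambda^2m_0d$. The condition $R\le\theta$ holds initially because $D_0\ge m_0d$. It persists because $D_{i+1}\ge bD_i$ and $m_i$ decreases.

We obtain $\mathsf H(N,m,R,D_h)$ with $D_h\le\lambda^{O(1)}sN$. Property 2 is (b), applied to the frozen programs. Property 1 is Lemma 1 with one block and $R'=\infty$. ∎

## Appendix D. Proof of the Lower Bound

We prove Theorem 1. By averaging, fix the server's coins and all shared randomness. Pad the protocol so that it always exchanges exactly $qs$ bits, where $q=\max\{1,\lceil C/s\rceil\}$.

We make one further change. At each exchange, with probability $d^{-4}$, the worker replaces its new state by a uniformly random one. If it is sending, it then also sends a uniformly random bit. The server keeps to its budgets on every sequence of replies. Since $qs\le2d^3$, the success probability changes by $o(1)$.

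### D.1 Cutting the transcript

Give each example an *address*, consisting of its worker and its position in that worker's stream. There are $nT$ addresses.

The *record* of an exchanged bit lists the worker, the number of examples it has read, the direction and the bit. Sort the records by worker, and chronologically within each worker. Cut this list into $q$ groups of $s$ records.

A *segment* $\tau$ consists of one group, the preceding record if there is one, and the worker states just after that record and just after the group's last record. It determines the addresses of the $\ell_\tau\le T$ examples read between its records. Examples read after a worker's final record are ignored. The number of possible segments is $M=e^{O(s\lambda)}$.

A *transcript* $\pi=(\tau_1,\dots,\tau_q)$ is a sequence of segments that agree at their boundaries and are consistent with the server's rule. It determines the output $\widehat W_\pi$, and it satisfies $\sum_j\ell_{\tau_j}\le T$.

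Let $G_\tau(W)$ be the probability that the workers produce the replies and the final state of $\tau$, given its starting state and the server's operations. The workers' streams and coins are independent given $W$. Hence $\pi$ has probability $\prod_jG_{\tau_j}(W)$, and
$$\sum_\pi\prod_jG_{\tau_j}(W)=1,\qquad G_\tau(W)\ge\beta:=(4d^4)^{-s}.\tag{2}$$
The lower bound comes from the random replacements. Both statements remain true if the examples at any fixed addresses are frozen.

The number $G_\tau$ is an entry of an expected product of substochastic $2^s\times2^s$ matrices. Passing to the next worker simply resets the state. Group the examples into at most $1+\ell_\tau/\kappa$ consecutive batches, and multiply each batch by the indicator of regularity. This gives a program, whose corresponding entry we call $F_\tau\le G_\tau$.

To control irregular tuples, we use the restricted isometry theorem of Adamczak et al. [18]. Take polynomially many independent vectors $X_t\in\mathbb R^P$ whose one-dimensional marginals have bounded subexponential norm. Suppose that $\max_t\big||X_t|^2/P-1\big|<1/4$ with probability $1-o(1)$. Then, with probability $1-o(1)$, the vectors $X_t/\sqrt P$ have restricted isometry constant of order $\kappa$ at most $1/4+O(\sqrt{\kappa/P}\log P)$.

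The vectors $X_t=d\phi_t$ satisfy these hypotheses. Also, $W$ lies in $\mathcal O=\{\|W\|_{\rm op}\le3\sqrt d\}$ with probability $1-o(1)$, and then all labels are at most $d$ in modulus with probability $1-o(1)$. So every tuple of at most $\kappa$ addressed examples is regular, with probability $1-o(1)$. Writing $\mathcal B_\pi$ for the ball of radius $\varepsilon d$ about $\widehat W_\pi$, we get
$$\Pr(\text{success})\le o(1)+\sum_\pi\int_{\mathcal O\cap\mathcal B_\pi}\prod_jF_{\tau_j}\,d\gamma.\tag{3}$$

### D.2 Passing to polynomials

Take $m$ and $\delta=\delta_m\le e^{-s\lambda^3}$ from Theorem 2. Let $\mu=\sum_B\nu^B$, where $B$ ranges over sets of fewer than $m$ addresses. Its mass is at most $Q^m=e^{o(s)}$.

Let $Z_\tau^\omega$ be the relevant entry of the matrix $Z^\omega$ that Theorem 2 provides for $\tau$. Set it to zero if $\omega$ uses an address outside $\tau$. It is $(D_\tau,\delta)$-smooth, where
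$$md\le D_\tau\le\lambda^{O(1)}s(1+\ell_\tau/P).$$
If $W\in\mathcal O$ and $|z|\le2$, then $zW\in\Omega$. So the degree-$j$ Taylor term of the approximant is at most $e^{D_\tau}2^{-j}$ on $\mathcal O$. Consequently, there is a polynomial $p_\tau^\omega$ of degree at most $3D_\tau$ with
$$\gamma\{W\in\mathcal O:|Z_\tau^\omega-p_\tau^\omega|>3\delta\}\le\delta.$$
We take the first such polynomial in an enumeration of those with coefficients in $\mathbb Q+i\mathbb Q$, starting with zero. This choice is measurable in $\omega$. Define
$$\mathcal W^\omega=\{W\in\mathcal O:|Z_\tau^\omega-p_\tau^\omega|\le3\delta\text{ for every }\tau\}.$$
Then $\gamma(\mathcal O\setminus\mathcal W^\omega)\le M\delta$. Property 1 of Theorem 2 gives, on $\mathcal O$,
$$F_\tau\le I_\tau+e_\tau,\qquad I_\tau=\int|p_\tau^\omega|\,\mathbf 1_{\mathcal W^\omega}\,d\mu(\omega),$$
where $e_\tau\ge0$ and $\sum_\tau\int_{\mathcal O}e_\tau\,d\gamma\le M^2Q^{O(m)}\delta$. By Markov's inequality, all the $e_\tau$ are at most $\beta/(2d)$ outside a set of measure $o(1)$.

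Fix $W\in\mathcal O$ outside that set. By (2), transcripts containing a segment with $F_\tau\le G_\tau/d$ contribute at most $1/d$ in total. Every other segment has $F_\tau\ge2e_\tau$, and hence $F_\tau\le2I_\tau$. Thus (3) becomes
$$\Pr(\text{success})\le o(1)+(2Q^m)^q\sup_{\omega_1,\dots,\omega_q}\sum_\pi\int_{\mathcal W\cap\mathcal B_\pi}|p_\pi|\,d\gamma,\tag{4}$$
where $\mathcal W=\bigcap_j\mathcal W^{\omega_j}$ and $p_\pi=\prod_jp_{\tau_j}^{\omega_j}$. The set $\mathcal W$ does not depend on $\pi$. Every $p_\pi$ has degree at most an integer
$$\Delta\le\lambda^{O(1)}(s+C+sT/P).\tag{5}$$

### D.3 Counting dimensions

Fix $\omega_1,\dots,\omega_q$. Only transcripts in which each $\omega_j$ uses addresses of $\tau_j$ contribute. For such a pair $(\tau,\omega)$, the definition of $Z$ gives
$$|Z_\tau^\omega|\le U_\tau^\omega:=\int G_\tau^{\omega,\omega'}\,d\mu(\omega').$$
Here $\omega'$ ranges over freezings of the other addresses of $\tau$, and the superscripts on $G$ denote freezing. The empty freezing shows that $U_\tau^\omega\ge\beta\ge3\delta$. So $|p_\tau^\omega|\le2U_\tau^\omega$ on $\mathcal W^\omega$.

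For each choice of $\omega_1',\dots,\omega_q'$, apply (2) with all the examples in the $\omega_j$ and $\omega_j'$ frozen. This yields
$$\sum_\pi|p_\pi(W)|\le(2Q^m)^q\qquad(W\in\mathcal W).\tag{6}$$

Polynomials of degree at most $\Delta$, restricted to the bounded set $\mathcal W$, form a space of dimension
$$r\le\binom{P+\Delta}{P}\le\big(e(1+\Delta/P)\big)^P.$$
Choose a basis, and choose points $W_1,\dots,W_r\in\mathcal W$ at which the modulus of its evaluation determinant is at least half the supremum. By Cramer's rule, every polynomial $p$ in the space satisfies $\sup_{\mathcal W}|p|\le2\sum_l|p(W_l)|$. Together with (6), this gives
$$\sum_\pi\sup_{\mathcal W}|p_\pi|\le2r(2Q^m)^q.$$

A volume bound gives $\gamma(\mathcal B_\pi)\le(\sqrt e\,\varepsilon)^P$. Substituting into (4),
$$\Pr(\text{success})\le o(1)+2(2Q^m)^{2q}\big(e^{3/2}\varepsilon(1+\Delta/P)\big)^P.$$

Choose $a'$ large enough. The bounds $s\le P/L$ and $C\le Pd/L$ give
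$$(2Q^m)^{2q}=e^{O(\lambda^6(s+C)/d)}=e^{o(P)}.$$
The bounds $C\le P/(L\varepsilon)$ and $T\le P^2/(Ls\varepsilon)$, together with (5), give $\varepsilon\Delta/P=o(1)$. Finally, $e^{3/2}\varepsilon\le e^{3/2}/10<1/2$. The success probability is therefore $o(1)$. ∎
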